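\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\Cs}{C_{\mathrm s}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A Doubly Exponential Alphabet Lower Bound for the\\
Joint Wiretap Iteration with Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salek and Hayashi introduced a monotone entropic iteration that updates the auxiliary distribution and the stochastic prefix of a wiretap encoder together. On less-noisy channels, its restriction to $U=X$ reaches the secrecy capacity with error $O(1/t)$. We show that the unrestricted iteration, started from a uniformly random joint law, can miss almost all of the capacity. For every $0<\varepsilon<1/2$ there is $c>0$ such that, for all large $N$, some degraded channel with $N$ inputs has secrecy capacity at least $(1-\varepsilon)\log N$ and the following property. For each auxiliary alphabet, with probability at least $1-\exp(-N^c)$, the rate is at most $\varepsilon\log N$ for $\exp(N^c)$ iterations. If the alphabet has at most $\exp(\exp(N^c))$ letters, this bound holds forever. By contrast, if the random prefix is held fixed, then $N^{2N}$ letters and $N^2$ iterations give vanishing error with high probability on every less-noisy channel. We also prove that the joint iteration reaches capacity on binary-input less-noisy channels from every positive non-product law, show that this fails with three inputs, and recover the $O(1/t)$ bound on any finite horizon for initial laws sufficiently close to the uniform diagonal law.
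\end{abstract}

\section{Introduction}
\subsection{Secrecy capacity and the joint iteration}
Let $W_Y$ and $W_Z$ be finite channels from an input alphabet $\cX$ to the receiver Bob and the eavesdropper Eve. A law $p$ on $\cU\times\cX$ achieves the secrecy rate
\[
R(p)=I(U;Y)-I(U;Z).
\]
The secrecy capacity $\Cs$ is the maximum of $R$, and $|\cU|=|\cX|$ suffices to attain it~\cite{Wyner,CK}. Salek and Hayashi~\cite{SH} proposed the \emph{joint iteration}
\begin{equation}
p^{(t+1)}(u,x)=\cN_t^{-1}\,p^{(t)}(u,x)\,e^{s_t(u,x)},
\label{eq:iteration}
\end{equation}
where $\cN_t$ is a normalizer and $s_t$ is the following score, evaluated at $p=p^{(t)}$:
\[
s(u,x)=\sum_yW_Y(y|x)\log\frac{p(y|u)}{p(y)}
-\sum_zW_Z(z|x)\log\frac{p(z|u)}{p(z)}.
\]
In their notation $s=-\Omega[p]$. We call $p(u,\cdot)$ a \emph{row} and write $R_t=R(p^{(t)})$. For every channel pair, \cite[Theorem~2.2 and its proof]{SH} gives
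\begin{equation}
R_t\le\log\cN_t\le R_{t+1}.
\label{eq:monotone}
\end{equation}

The pair is \emph{less noisy} if $R(p)\ge0$ for all $p$. This includes degraded channels. Equivalently, $I(X;Y)-I(X;Z)$ is concave in the input law, or any two input laws have at least as large a relative entropy at Bob's output as at Eve's~\cite{KM,vanDijk}. In this case $U=X$ is optimal. If $p^{(0)}$ is supported on the diagonal and positive there, \cite[Theorem~2.6]{SH} shows that
\begin{equation}
\Cs-R_T\le D(p^*\|p^{(0)})/T
\label{eq:convex}
\end{equation}
for every optimal diagonal law $p^*$. For the uniform diagonal start, the error is at most $\log|\cX|/T$.

The diagonal restriction disables the prefix optimization for which \eqref{eq:iteration} was designed. The experiments of~\cite{SH} run the unrestricted iteration, with random starts drawn from $\operatorname{Dirichlet}(1,\dots,1)$, the uniform distribution on the joint simplex. We call this \emph{random initialization}. On the degraded channels tested there, the iteration still finds the capacity. This raises the question whether some form of \eqref{eq:convex} survives random initialization, perhaps with restarts, a larger auxiliary alphabet, or a constant-factor loss in rate.

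\subsection{Related work and contribution}
The algorithms of Arimoto and Blahut~\cite{Arimoto,Blahut} were extended to less-noisy wiretap channels by Yasui, Suko, and Matsushima~\cite{Yasui}. Their mirror-descent interpretation is developed in~\cite{HSF}. Hayashi~\cite{Hayashi} gave a wiretap update that reweights the rows and leaves the prefix $p_{X|U}$ unchanged. For \eqref{eq:iteration}, the negative evidence in~\cite{SH} consists of a fixed point at a product law, which a random start selects with probability zero, and numerically observed suboptimal limits on channels that are not less noisy. We know of no earlier lower bound for this iteration under random initialization.

The closest lower bounds concern other algorithms. Jin et al.~\cite{Jin} showed that randomly initialized EM can fail with probability exponentially close to one when it fits a Gaussian mixture with the correct number of components. Exponential running times produced by chains of successively longer delays appear in work of Du et al.~\cite{Du} on gradient descent and of Li et al.~\cite{Li} on policy gradient methods. We borrow this general idea.

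Our setting has an additional difficulty, because the user may enlarge $\cU$. The rows behave as weighted moving particles, and exponentially many random rows already contain a nearly optimal prefix. For smooth nondegenerate convex problems over measures, Chizat~\cite{Chizat} proved that a related particle method with suitably chosen steps converges globally using a number of particles exponential in the dimension. For Gaussian mixtures, Wang et al.~\cite{Wang} showed that the convergence time of such a method is not uniform over full-support initializations, and that particles resampled from a finite set can have a suboptimal limit.

We prove that exponentially many rows do not suffice for \eqref{eq:iteration}. Theorem~\ref{thm:main} gives a degraded channel with $N$ inputs and capacity at least $(1-\varepsilon)\log N$. Under random initialization, except with exponentially small probability, exceeding the rate $\varepsilon\log N$ requires both $\exp(N^c)$ iterations and $\exp(\exp(N^c))$ auxiliary letters, where $c=c(\varepsilon)>0$. The channel does not depend on $|\cU|$. Since $0\le R\le\log N$, the gap is nearly the largest possible.

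Section~\ref{sec:positive} gives complementary guarantees for less-noisy channels. In particular, the fixed-prefix update succeeds with $N^{2N}$ random rows and $N^2$ iterations. On our channel, the two updates can therefore start from the same random law, and the one that optimizes the prefix permanently loses almost all of the rate.

\subsection{Scope of the lower bound}
The lower bound concerns the unit-step iteration \eqref{eq:iteration} in exact arithmetic. It is unconditional, and the capacity of the channel is easy to approximate by \eqref{eq:convex}. The construction uses zero transition probabilities and inputs with identical output laws. We have not optimized $c$, which is very small. All logarithms are natural unless marked otherwise, and $h$ denotes binary entropy.

\section{A degraded channel that defeats random initialization}

\subsection{Statement and outline}
\begin{theorem}[Iteration and alphabet lower bounds]
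\label{thm:main}
For every $0<\varepsilon<1/2$ there is $c>0$ such that the following holds for all sufficiently large $N$. There is a wiretap channel with $N$ inputs, at most $N$ outputs, and rational transition probabilities of $O(N)$ bits each, in which $Z$ is a three-valued function of $Y$ and
\[
\Cs\ge(1-\varepsilon)\log N.
\]
For each $m\ge1$, the randomly initialized joint iteration with $|\cU|=m$ satisfies the following with probability at least $1-\exp(-N^c)$:
\begin{enumerate}
\item[(i)] $R_t\le\varepsilon\log N$ for all $t\le\exp(N^c)$;
\item[(ii)] if $m\le\exp(\exp(N^c))$, then $R_t\le\varepsilon\log N$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The channel has three kinds of inputs. \emph{Signal letters} carry the large rate. A few \emph{decoys} are found quickly, and their growth makes all other inputs rare. \emph{Blockers} are arranged in levels $1,\dots,k$, with the signal letters at level $k+1$.

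Each blocker level has its own output symbol, which higher levels also emit occasionally. While the symbol of level $j$ is rare overall, level $j$ outgrows the higher levels in any row that begins to favor them. When this protection ends, the higher levels have fallen so far behind that their recovery takes at least a fixed fraction of the elapsed time. Thus $k$ levels give a delay exponential in $k$. Unless $m$ is exponential in a power of this delay, all but a few rows then lose their signal letters permanently.

\subsection{The channel and its scores}
Throughout this section $N$ is large in terms of $\varepsilon$. All $O(\cdot)$ and $o(\cdot)$ estimates depend only on $\varepsilon$; in particular, they are uniform in $m$ and $t$. Put
\begin{gather*}
\alpha=\varepsilon/20,\qquad \kappa=e^{-49/\alpha}/20,\qquad
K=\lceil N^\alpha\rceil,\qquad k=\lfloor K^\kappa\rfloor,\\
\ell=\lceil\log_2N\rceil\log2,\qquad L=K^2\log2,\qquad b=e^{-L},\qquad \nu=K^{-5},\\
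\mu=8\ell/L,\qquad \gamma=1-\mu,\qquad \delta=3\mu\ell,\qquad
\eta_j=\mu\Bigl(\frac12-\frac{j-1}{4k}\Bigr)\quad(1\le j\le k+1).
\end{gather*}
Then $\log K=(\alpha+o(1))\ell$ and $k\delta=o(1)$, and $k$ grows faster than every power of $\ell$. Let $n=\lfloor(N-K-NK^{-16})/k\rfloor$ and $M=N-K-kn$, so that
\[
NK^{-16}\le M\le2NK^{-16}.
\]

Partition $\cX$ into levels $\cX_0,\dots,\cX_{k+1}$. Level $0$ contains $K$ decoys, each of the levels $1,\dots,k$ contains $n$ blockers, and $\cG=\cX_{k+1}$ contains $M$ signal letters. Bob's alphabet is the disjoint union of three parts:
\[
\cX_0,\qquad\{\perp\},\qquad\cB=\{*\}\sqcup\{1,\dots,k\}\sqcup\cG.
\]
Eve learns which part contains $Y$. For $x\in\cX_i$, define a law $V_x$ on $\cB$ by
\begin{align*}
V_x(j)&=b+\frac{\eta_j}{\mu}\one\{i=j\}+\frac1N\one\{i>j\}&&(1\le j\le k),\\
V_x(g)&=\frac{\nu}{M}+(1-3\nu)\one\{x=g\}&&(g\in\cG),
\end{align*}
with the remaining mass on $*$. Since $kL(b+1/N)\le\nu$, we have $V_x(*)\ge\nu$ for every $x$. For signal letters, $V_x(*)\le2\nu$. Writing $[y]$ for a point mass, set
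\[
W_Y(\cdot|x)=
\begin{cases}
\gamma[x]+\mu V_x,&x\text{ a decoy},\\
\gamma[\perp]+\mu V_x,&x\text{ a blocker},\\
V_x,&x\text{ a signal letter}.
\end{cases}
\]
The alphabet sizes and bit lengths are as stated. If $U=X$ is uniform on $\cG$, then $Z$ is constant and $\Pr(Y\ne X)\le3\nu$. Fano's inequality gives
\[
\Cs\ge(1-3\nu)\log M-\log2\ge(1-\varepsilon)\log N.
\]

\begin{proposition}[A large rate requires signal letters]
\label{prop:rate}
If $\cE\subseteq\cU$ has at most $K^2$ elements and $p(X\in\cG,\ U\notin\cE)\le1/\ell$, then $R(p)\le3\log K$.
\end{proposition}
\begin{proof}
Let $S$ record $X$ if it is a decoy, its level if it is a blocker, and $U$ if $X\in\cG$ and $U\in\cE$, using disjoint labels. Give $S$ one further value on the remaining event. Conditioned on any value except this last one, $U$ and $Y$ are independent. Hence
\[
R(p)\le I(U;Y)\le H(S)+I(U;Y|S)\le\log(K+k+K^2+1)+1\le3\log K.\qedhere
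\]
\end{proof}

For a positive joint law, let $\sigma^j(u)$ be the probability, given $U=u$, that the input has level at least $j$. Let $\bar\sigma^j$ be the unconditional probability. For a decoy $a$, put $q(u,a)=p(a\,|\,u,X\in\cX_0)$ and $\bar q(a)=p(a\,|\,X\in\cX_0)$.

\begin{proposition}[Score bounds]
There are numbers $\beta(u)$ with $|\beta(u)|\le\delta$ such that
\begin{align}
&s(u,a)=\gamma\log\frac{q(u,a)}{\bar q(a)}+\beta(u)&&(a\in\cX_0),\label{eq:decoy-score}\\
&\Bigl|s(u,x)-\eta_j\log\frac{b+\sigma^j(u)}{b+\bar\sigma^j}\Bigr|\le\delta&&(x\in\cX_j,\ 1\le j\le k),\label{eq:blocker-score}\\
&s(u,g)\le4\nu\ell+\min\{\ell,\ NK^{-9}p_{X|U}(g|u)\}&&(g\in\cG),\label{eq:signal-score}\\
&s(u,x)\le\eta_j\log(1+\sigma^j(u)/b)+\delta\le5\ell&&(x\in\cX_j,\ 1\le j\le k+1).\label{eq:upper-score}
\end{align}
\end{proposition}
\begin{proof}
Since $Z$ is a function of $Y$,
\[
s(u,x)=\sum_yW_Y(y|x)r(u,y),\qquad r(u,y)=\log\frac{p(y|u,z)}{p(y|z)},
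\]
where $z$ is the part containing $y$. Here $r(u,\perp)=0$ and $r(u,a)=\log(q(u,a)/\bar q(a))$. The output laws $p(\cdot|u,\cB)$ and $p(\cdot|\cB)$ are mixtures of the $V_x$. Thus $|r(u,j)|\le L$ for $1\le j\le k$, and $|r(u,y)|\le\ell$ on $\{*\}\cup\cG$ because $\nu/M\ge1/N$.

It follows that a decoy score differs from $\gamma r(u,a)$, and a level-$j$ blocker score from $\eta_jr(u,j)$, by at most $\mu(\nu+\ell)\le2\mu\ell$. A signal score differs from $(1-3\nu)r(u,g)$ by at most $4\nu\ell$. All decoys have the same $V_x$, which proves \eqref{eq:decoy-score}.

Conditioning on $Y\in\cB$ changes input probabilities by factors between $\mu$ and $1/\mu$. Therefore
\[
b+\mu\sigma^j(u)/N\le p(j|u,\cB)\le b+\sigma^j(u)/\mu,
\]
and likewise for $p(j|\cB)$ with $\bar\sigma^j$. So $r(u,j)$ is within $\log(N/\mu^2)\le2\ell$ of the logarithm in \eqref{eq:blocker-score}. As $\eta_j\le\mu/2$, that bound follows. Similarly,
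\[
r(u,g)\le\log\Bigl(1+\frac{M}{\mu\nu}p_{X|U}(g|u)\Bigr)\le NK^{-9}p_{X|U}(g|u),
\]
which gives \eqref{eq:signal-score}.

For blockers, the first inequality in \eqref{eq:upper-score} follows from \eqref{eq:blocker-score}. For signal letters we use \eqref{eq:signal-score}. If $\sigma^{k+1}(u)\le1/N$, the score is at most $\delta$. Otherwise $\eta_{k+1}\log(1+\sigma^{k+1}(u)/b)\ge\mu(L-\ell)/4\ge\ell$. Finally, $\mu(L+1)/2+\delta\le5\ell$.
\end{proof}

\subsection{Growth of the decoy weights}
We work with unnormalized weights
\[
P_{t+1}(u,x)=P_t(u,x)e^{s_t(u,x)}.
\]
Random initialization corresponds to independent exponential variables $P_0(u,x)$ of mean one. Let $P_t^j(u)$ and $P_t^{\ge j}(u)$ be the weights in row $u$ of level $j$ and of all levels at least $j$. Write $d_t=P_t^0$ for the decoy weight and $w_t=P_t^{\ge0}$ for the row weight. Brackets denote averages over rows, $\av{F}=m^{-1}\sum_uF(u)$. Thus
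\[
\sigma_t^j(u)=P_t^{\ge j}(u)/w_t(u),\qquad
\bar\sigma_t^j=\av{P_t^{\ge j}}/\av{w_t}.
\]
On any less-noisy channel, the mean score of a row satisfies
\begin{equation}
\bar s(u):=\sum_xp(x|u)s(u,x)=D(p_{Y|u}\|p_Y)-D(p_{Z|u}\|p_Z)\ge0.
\label{eq:mean-score}
\end{equation}
Jensen's inequality then gives
\begin{equation}
w_{t+1}(u)\ge e^{\bar s_t(u)}w_t(u)\ge w_t(u).
\label{eq:row-growth}
\end{equation}

The next proposition is deterministic and holds regardless of how the other levels evolve.

\begin{proposition}[Decoy growth]
\label{prop:decoy}
Suppose $\av{P_0(\cdot,a)}\in[3/4,5/4]$ for every decoy $a$. Then
\begin{equation}
\log\av{d_t}\le t\log K+\delta t+\ell.
\label{eq:decoy-upper}
\end{equation}
Moreover, there are numbers $v(a)\in[0,3\log(2K)]$ with the following property. Put $\theta(u,a)=\log P_0(u,a)+v(a)$, and for an integer $\tau\ge K$ let
\[
I_\tau(u)=\bigl\{a\in\cX_0:\ \theta(u,a)\ge\max_{a'\in\cX_0}\theta(u,a')-e^{-\tau}\bigr\}.
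\]
Call $a$ \emph{$\tau$-occupied} if $\av{d_0\one\{I_\tau=\{a\}\}}\ge e^{-2\tau}$. If at least $J\ge1$ decoys are $\tau$-occupied, then for all $t$ and $u$,
\begin{align}
\log\av{d_t}&\ge t\log J-O(\tau\ell+\delta t),\label{eq:decoy-mean}\\
\log d_t(u)&\ge\log d_0(u)+t\log\frac{J}{|I_\tau(u)|}-O(\tau\ell+\delta t).\label{eq:decoy-row}
\end{align}
\end{proposition}
\begin{proof}
Let $\rho=1+\gamma$. By \eqref{eq:decoy-score},
\begin{equation}
P_{t+1}(u,a)=e^{\beta_t(u)}d_t(u)\,q_t(u,a)^\rho\,\bar q_t(a)^{-\gamma}.
\label{eq:decoy-update}
\end{equation}
Average over $u$. Jensen's inequality and $q^\rho\le q$ give, respectively,
\[
e^{-\delta}\av{P_t(\cdot,a)}\le\av{P_{t+1}(\cdot,a)}\le e^\delta\av{d_t}.
\]
Hence $\av{d_{t+1}}\le Ke^\delta\av{d_t}$, which proves \eqref{eq:decoy-upper}. We also obtain
\begin{equation}
\bar q_t(a)\ge(2K)^{-t-1},\qquad
\bar q_{t+1}(a)\le e^\delta\av{d_t}/\av{d_{t+1}}.
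\label{eq:qbar}
\end{equation}

Define
\[
v_t(a)=-\sum_{i\ge0}\gamma\rho^{-i-1}\log\bar q_{t+i}(a),\qquad v=v_0.
\]
The coefficients $\gamma\rho^{-i-1}$ form a probability distribution with mean $1/\gamma\le2$. Thus $0\le v_t(a)\le(t+3)\log(2K)$. Induction in \eqref{eq:decoy-update} shows that $\log q_t(u,a)$ equals $\rho^t\theta(u,a)-v_t(a)$ up to a term independent of $a$. For $t\ge2\tau$ we have $\rho^te^{-\tau}\ge(6/5)^t$, and so
\begin{equation}
\sum_{a\notin I_\tau(u)}q_t(u,a)\le K\exp\bigl(-(6/5)^t+(t+3)\ell\bigr)\le\mu.
\label{eq:concentration}
\end{equation}

Summing \eqref{eq:decoy-update} over $a$ gives
\begin{equation}
\frac{d_{t+1}(u)}{d_t(u)}\ge e^{-\delta}\sum_aq_t(u,a)^\rho\,\bar q_t(a)^{-\gamma}\ge e^{-\delta},
\label{eq:factor}
\end{equation}
where the last step is Jensen's inequality. If $a$ is $\tau$-occupied, apply \eqref{eq:concentration} and \eqref{eq:factor} to the rows with $I_\tau(u)=\{a\}$. This yields
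\[
\log\av{d_t}\ge-2\tau-O(\delta t)-\gamma\sum_{2\tau\le i<t}\log\bar q_i(a).
\]
The average of $-\log\bar q_i(a)$ over any $J$ decoys is at least $\log J$. Since $\mu\log J\le\delta$, averaging proves \eqref{eq:decoy-mean}.

For an arbitrary row and $i\ge1$, \eqref{eq:qbar} and \eqref{eq:factor} give
\[
\frac{d_{i+1}(u)}{d_i(u)}\ge e^{-2\delta}\Bigl(\frac{\av{d_i}}{\av{d_{i-1}}}\Bigr)^\gamma\sum_aq_i(u,a)^2.
\]
The last sum is always at least $1/K$. For $i\ge2\tau$ it is at least $(1-\mu)^2/|I_\tau(u)|$. In the product over $1\le i<t$, the middle factors telescope to $(\av{d_{t-1}}/\av{d_0})^\gamma$. Using \eqref{eq:decoy-mean}, $\av{d_0}\le2K$, and \eqref{eq:factor} for the first step proves \eqref{eq:decoy-row}.
\end{proof}

\subsection{Properties of the random initial law}
Put
\[
\tau_0=\lfloor L/\ell^2\rfloor,\qquad
\tau_1=\lceil3\log m\rceil+2K,\qquad T_1=k^2K^2.
\]
Call a row \emph{regular} if $w_0(u)\ge N/2$ and $\max_xP_0(u,x)\le K^4$. Call it \emph{typical} if it is regular, $d_0(u)\ge e^{-\tau_0}$, and $|I_{\tau_0}(u)|<k^3$. The vector $v$ depends on the entire trajectory, so the sets $I_\tau(u)$ need not be independent. We handle this by comparing pairs of rows, for which $v$ cancels.

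\begin{proposition}[Initial estimates]
\label{prop:random}
If $m\ge K^6$, then with probability $1-O(e^{-K})$ all of the following hold.
\begin{enumerate}
\item[(a)] $\av{P_0(\cdot,x)}\in[3/4,5/4]$ for every input $x$.
\item[(b)] Every row has $d_0(u)\ge e^{-\tau_1}$, the set $\cE=\{u:|I_{\tau_1}(u)|\ge2\}$ has at most $K^2$ elements, and at least two decoys are $\tau_1$-occupied.
\item[(c)] If $\log m\le K^3$, every row is regular.
\item[(d)] If $\log m>K^3$, every decoy is $\tau_0$-occupied, and
\[
\av{w_0\one\{\text{not typical}\}}\le e^{-5\ell T_1},\qquad
\av{w_0(w_0/P_0^j)^{2k}}\le e^L\quad(1\le j\le k).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By Chernoff's bound, (a) fails with probability at most $2Ne^{-m/40}$. A given row is irregular with probability at most $e^{-N/8}+Ne^{-K^4}\le e^{-K^4/2}$, which proves (c). Also $\Pr(d_0(u)<e^{-\tau})\le e^{-K\tau}$, which proves the first assertion of (b). All references to $v$ below are on the event (a).

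For each set $I$ of at least two decoys, fix $a_0\in I$. Call rows $u,u'$ \emph{$(I,\tau)$-close} if
\[
\Bigl|\log\frac{P_0(u,a)}{P_0(u,a_0)}-\log\frac{P_0(u',a)}{P_0(u',a_0)}\Bigr|\le2e^{-\tau}
\quad\text{for all }a\in I.
\]
This holds whenever $I\subseteq I_\tau(u)\cap I_\tau(u')$. The density of $\log P_0(u,a)$ is at most $1/e$. Conditioning on row $u'$ and on $P_0(u,a_0)$ therefore gives
\begin{equation}
\Pr\bigl(u,u'\text{ are }(I,\tau)\text{-close}\bigr)\le(2e^{-\tau})^{|I|-1}\qquad(u\ne u').
\label{eq:close}
\end{equation}
Except with probability $2m^2K^2e^{-\tau_1}\le e^{-K}$, each pair of decoys is thus contained in $I_{\tau_1}(u)$ for at most one $u$. Hence $|\cE|\le K^2$.

For each decoy $a$, fix another decoy $a'$. The event $P_0(u,a')>(2K)^3P_0(u,a)$ has probability $1/(1+8K^3)$ and implies $\theta(u,a')>\theta(u,a)$. By Chernoff's bound, it occurs in more than $K^2$ rows, except with probability $e^{-\Omega(K^3)}$. So the rows outside $\cE$ do not all have the same singleton $I_{\tau_1}(u)$. Each such row makes its decoy occupied, since $d_0(u)/m\ge e^{-2\tau_1}$. This proves (b).

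Now let $\log m>K^3$. A row with $P_0(u,a)\ge1$ and all other decoy weights at most $K^{-4}$ has $I_{\tau_0}(u)=\{a\}$. This event has probability at least $e^{-K\ell}$. By Chernoff's bound, with probability $1-O(e^{-K})$ the fraction of such rows is at least $e^{-K\ell}/2\ge e^{-2\tau_0}$ for every $a$. Thus all decoys are $\tau_0$-occupied.

Let $F_I$ be the fraction of ordered pairs of rows, including equal rows, that are $(I,\tau_0)$-close. The fraction of rows with $I\subseteq I_{\tau_0}(u)$ is at most $\sqrt{F_I}$. Define $F$ to be $\sum_{|I|=k^3}\sqrt{F_I}$ plus the fraction of rows that are irregular or have $d_0<e^{-\tau_0}$. Then $F$ bounds the fraction of rows that are not typical. By \eqref{eq:close},
\[
\mathbb EF\le K^{k^3}\bigl(m^{-1}+(2e^{-\tau_0})^{k^3-1}\bigr)^{1/2}+e^{-K^4/2}+e^{-K\tau_0}
\le e^{-k^3\tau_0/3}\le e^{-12\ell T_1}.
\]
The last step uses $k/\ell^3\to\infty$. By Cauchy--Schwarz, the first average in (d) is at most $\av{w_0^2}^{1/2}F^{1/2}$, whose expectation is at most $2Ne^{-6\ell T_1}$. Markov's inequality gives the claimed bound.

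Finally, $P_0^j(u)/w_0(u)$ has the $\operatorname{Beta}(n,N-n)$ law and is independent of $w_0(u)$. Since $n>2k$,
\[
\mathbb E\,\av{w_0(w_0/P_0^j)^{2k}}=N\prod_{i=1}^{2k}\frac{N-i}{n-i}\le N^{2k+1}.
\]
Markov's inequality and $kN^{2k+1}e^{-L}\le e^{-K}$ finish the proof.
\end{proof}

From now on we assume (a)--(d); the remaining arguments are deterministic. We first record that
\begin{equation}
P_t(u,g)\le2K^4\qquad(u\text{ regular},\ g\in\cG,\ t\le K^4).
\label{eq:quiet}
\end{equation}
Indeed, $w_t(u)\ge N/2$ by \eqref{eq:row-growth}. As long as \eqref{eq:quiet} holds, \eqref{eq:signal-score} bounds the score by $(4\ell+4)K^{-5}$. The sum of $K^4$ such scores is less than $\log2$.

\subsection{The decoys make all other inputs rare}
\begin{proposition}[Initial phase]
\label{prop:initial}
Suppose $\log m>K^3$, and let $t_1=\lceil3L/\log K\rceil$. Then $\log\av{w_t}\ge0.9\,t\log K$ for all $t\ge t_1$, and $\bar\sigma_t^1\le b$ for $t_1\le t\le T_1$.
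\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:decoy} with $\tau=\tau_0$ and $J=K$. Every typical row satisfies
\begin{equation}
\log w_t(u)\ge(1-3\kappa)t\log K-O(L/\ell+\delta t),
\label{eq:typical-growth}
\end{equation}
and the same bound holds for $\log\av{w_t}$. For $t\ge t_1$ the right-hand side is at least $0.9\,t\log K$. By (d) and \eqref{eq:upper-score}, the other rows contribute at most $1$ to $\av{P_t^{\ge1}}$ for $t\le T_1$.

Define $y_0=2\ell$ and $y_{t+1}=y_t+2\mu(y_t+4\kappa L)$. We claim that, for $t\le t_1$ and $1\le j\le k$,
\begin{equation}
P_t^j(u)\le e^{y_t}\quad\text{for typical }u,\qquad
\av{P_t^j}\ge e^{-y_t}.
\label{eq:two-sided}
\end{equation}
At $t=0$ this follows from regularity and (a). Assume it at a time $t<t_1$. Together with \eqref{eq:quiet}, it bounds both $\av{P_t^{\ge1}}$ and each typical $P_t^{\ge1}(u)$ by $e^{y_t+\ell}$. By \eqref{eq:decoy-upper}, $\av{w_t}\le K^te^{y_t+\delta t+2\ell}$. Since $\delta t_1=o(L)$, \eqref{eq:typical-growth} now gives, for typical $u$,
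\[
\frac{\sigma_t^j(u)}{\bar\sigma_t^j}
=\frac{P_t^{\ge j}(u)}{\av{P_t^{\ge j}}}\,\frac{\av{w_t}}{w_t(u)}
\le e^{3y_t+10\kappa L}.
\]
This bound persists when $b$ is added to the numerator and the denominator on the left. By \eqref{eq:blocker-score}, the level-$j$ score is at most
\[
\tfrac\mu2(3y_t+10\kappa L)+\delta\le y_{t+1}-y_t.
\]
This proves the first half of \eqref{eq:two-sided} at time $t+1$.

For the second half, put $\pi(u)=P_t^j(u)/w_t(u)\le\sigma_t^j(u)$ and $\bar\pi=\av{P_t^j}/\av{w_t}$. The function $x\mapsto x(b+x)^{\eta_j}$ is convex on $[0,\infty)$. Applying \eqref{eq:blocker-score} and then Jensen's inequality with weights $w_t(u)$ gives
\[
\frac{\av{P_{t+1}^j}}{\av{P_t^j}}
\ge e^{-\delta}\Bigl(\frac{b+\bar\pi}{b+\bar\sigma_t^j}\Bigr)^{\eta_j}
\ge e^{-\delta}\Bigl(\frac{\av{P_t^j}}{\av{P_t^{\ge j}}}\Bigr)^{\eta_j}
\ge e^{-\delta-\eta_j(2y_t+\ell)}\ge e^{y_t-y_{t+1}}.
\]
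This completes the induction. As $2\mu t_1\le49/\alpha$, the choice of $\kappa$ yields
\[
y_{t_1}\le e^{2\mu t_1}(2\ell+4\kappa L)\le5\kappa e^{49/\alpha}L=L/4.
\]

A typical row therefore satisfies $P_t^{\ge1}(u)\le e^{L/2+2\delta t}$ at $t=t_1$. Whenever this holds at some $t\ge t_1$,
\[
\sigma_t^1(u)\le\exp(L/2+2\delta t-0.9\,t\log K)\le b^2.
\]
All non-decoy scores in that row are then at most $2\delta$ by \eqref{eq:upper-score}, so the bound holds at $t+1$ as well. Adding the contribution of the other rows gives $\bar\sigma_t^1\le b^2+1/\av{w_t}\le b$ for $t_1\le t\le T_1$.
\end{proof}

\subsection{Each level multiplies the delay}
Define $T_{j+1}=\lfloor(1+\alpha/10)T_j\rfloor$ for $1\le j\le k$.

\begin{proposition}[Successive blocking]
\label{prop:chain}
Suppose $\log m>K^3$. Then
\begin{align}
\bar\sigma_t^j&\le b&&(1\le j\le k+1,\ t_1\le t\le T_j),\label{eq:rare}\\
\av{P_{T_j}^{\ge j+1}}&\le e^{T_j/8}&&(1\le j\le k).\label{eq:suppressed}
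\end{align}
\end{proposition}
\begin{proof}
Proposition~\ref{prop:initial} gives \eqref{eq:rare} for $j=1$. Assume it for some $j\le k$. Fix any row $u$, typical or not, and put
\[
\lambda_t=\log\bigl(1+\sigma_t^{j+1}(u)/b\bigr),\qquad
\Lambda_t=\sum_{i<t}\lambda_i,\qquad
\xi(u)=\log\frac{w_0(u)}{P_0^j(u)}.
\]
By \eqref{eq:upper-score}, every letter above level $j$ has score at most $\eta_{j+1}\lambda_t+\delta$. By \eqref{eq:blocker-score}, level $j$ has score at least
\[
\eta_j\lambda_t-\eta_j\log(1+\bar\sigma_t^j/b)-\delta.
\]
This is at least $\eta_j\lambda_t-5\ell$ at all times, and at least $\eta_j\lambda_t-2\delta$ for $t_1\le t\le T_j$. Consequently, for $t\le T_j$,
\begin{align}
P_t^{\ge j+1}(u)&\le w_0(u)\exp(\eta_{j+1}\Lambda_t+\delta t),\label{eq:higher}\\
w_t(u)\ge P_t^j(u)&\ge P_0^j(u)\exp(\eta_j\Lambda_t-5\ell t_1-2\delta t).\nonumber
\end{align}
Since $\eta_j-\eta_{j+1}=\mu/(4k)$, every time $t<T_j$ with $\sigma_t^{j+1}(u)>b$ satisfies
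\[
\frac{\mu}{4k}\Lambda_t\le\xi(u)+L+5\ell t_1+3\delta T_j.
\]
At the last such time $\lambda_t\le L+1$, and at later times before $T_j$ we have $\lambda_t\le1$. If there is no such time, then $\Lambda_{T_j}\le T_j$. In either case, using $\eta_{j+1}\le\mu/2$ and $\ell t_1=O(L)$,
\[
\eta_{j+1}\Lambda_{T_j}\le2k\xi(u)+O(kL+k\delta T_j).
\]
Substitute this in \eqref{eq:higher} and average over $u$. The moment bound in (d) gives
\[
\log\av{P_{T_j}^{\ge j+1}}\le O(kL+k\delta T_j).
\]
Since $kL\le T_j/k$ and $k\delta=o(1)$, this proves \eqref{eq:suppressed}.

For $t_1\le t\le T_j$ we have $\bar\sigma_t^{j+1}\le\bar\sigma_t^j\le b$. For $T_j\le t\le T_{j+1}$, combine \eqref{eq:suppressed}, the score bound $5\ell$, and Proposition~\ref{prop:initial}:
\[
\log\bar\sigma_t^{j+1}\le T_j\Bigl(\frac18+\frac{\alpha\ell}{2}-0.9\log K\Bigr)\le-T_j\le-L.
\]
This proves \eqref{eq:rare} for $j+1$.
\end{proof}

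\subsection{From a long delay to permanent failure}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=\alpha\kappa/2$. If $m<K^6$, then $R_t\le\log m\le\varepsilon\log N$ for all $t$. Otherwise we work on the event of Proposition~\ref{prop:random}, whose probability is at least $1-\exp(-N^c)$. Since $k\ge N^{2c}-1$,
\[
T_k\ge(1+\alpha/20)^{k-1}\ge\exp(2N^c).
\]
If $\log m>K^3$, then $\bar\sigma_{T_k}^{k+1}\le b$ by \eqref{eq:rare}. Proposition~\ref{prop:rate}, with no exceptional rows, gives $R_{T_k}\le3\log K\le\varepsilon\log N$. Monotonicity proves (i) in this case. For $\log m\le K^3$, (i) will follow from (ii).

Suppose now that $\log m\le\exp(N^c)$. We claim that there is a time $t_2\ge\tau_1\ell^2$ with
\begin{equation}
P_{t_2}(u,g)\le e^{t_2/4}\qquad\text{for all }u\in\cU,\ g\in\cG.
\label{eq:entry}
\end{equation}
If $\log m\le K^3$, take $t_2=K^4$ and use (c) and \eqref{eq:quiet}. If $\log m>K^3$, take $t_2=T_k$. Then $\log m\le\sqrt{T_k}$, so $t_2\ge\tau_1\ell^2$, and \eqref{eq:suppressed} gives $P_{t_2}(u,g)\le me^{t_2/8}\le e^{t_2/4}$.

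By (b) and \eqref{eq:decoy-row} with $\tau=\tau_1$ and $J=2$, every row $u\notin\cE$ satisfies
\[
\log w_t(u)\ge t\log2-O(\tau_1\ell+\delta t)\ge t/2\qquad(t\ge t_2).
\]
If $P_t(u,g)\le e^{t/4}$ at such a time, then \eqref{eq:signal-score} gives
\[
s_t(u,g)\le4\nu\ell+Ne^{-t/4}\le1/4.
\]
Starting from \eqref{eq:entry}, induction yields $P_t(u,g)\le e^{t/4}$ for all $t\ge t_2$ and $u\notin\cE$. Hence
\[
p^{(t)}(X\in\cG,\ U\notin\cE)\le Ne^{-t/4}\le1/\ell.
\]
Proposition~\ref{prop:rate} gives $R_t\le3\log K$ for $t\ge t_2$, and monotonicity covers the earlier times.
\end{proof}

\section{What remains true for less-noisy channels}
\label{sec:positive}

\subsection{Comparison with the fixed-prefix update}
Replacing $s(u,x)$ in \eqref{eq:iteration} by its row mean \eqref{eq:mean-score} gives the unit-step form of the update in~\cite{Hayashi}; see \cite[Section~2.4]{SH}. We call it the \emph{fixed-prefix update}. Its guarantee is a short consequence of \eqref{eq:convex}.

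\begin{proposition}[A single exponential suffices for a fixed prefix]
\label{prop:fixed}
Consider a less-noisy channel with $N\ge3$ inputs, and initialize randomly with $m=N^{2N}$ rows. With probability at least $1-N^{-N}$, the fixed-prefix update has rate at least $\Cs-O(\log N/N)$ after $N^2$ iterations. The implied constant is absolute.
\end{proposition}
\begin{proof}
The conditional laws $p^{(0)}_{X|u}$ are independent and uniform on the input simplex. For a given $x$, the event $p^{(0)}(x|u)\ge1-1/N$ has probability $N^{1-N}$. Except with probability $N\exp(-N^{N+1})$, every $x$ has such a row $u_x$.

Give the rows $u_x$ the weights of an optimal input law. The resulting encoder can be realized with a bit $S$, independent of $U$, such that $\Pr(S=1)=1/N$ and row $u_x$ sends $x$ when $S=0$. Its rate is at least
\[
I(U;Y|S)-I(U;Z|S)-H(S)\ge(1-1/N)\Cs-h(1/N).
\]

The fixed-prefix update is the diagonal iteration for the induced channel $U\to(Y,Z)$, which is less noisy. Each entry of $p^{(0)}$ has density at most $mN$, so $\min_up_U^{(0)}(u)\ge m^{-4}$ except with probability $Nm^{-2}$. By \eqref{eq:convex}, after $N^2$ steps the rate is within $4\log m/N^2=8\log N/N$ of the capacity of the induced channel.
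\end{proof}

For large $N$, this value of $m$ lies in the range of Theorem~\ref{thm:main}(ii). With high probability, the same initial law thus leads the fixed-prefix update to within $o(1)$ of capacity and keeps the joint iteration at rate at most $\varepsilon\log N$.

\subsection{Binary and ternary inputs}
The degraded channels tested in~\cite{SH} have binary inputs. The next theorem explains why random starts succeed on them.

\begin{theorem}[Global convergence for binary inputs]
Suppose the channel is less noisy and $\cX=\{0,1\}$. If $p^{(0)}$ is positive and is not a product law, then $R_t\to\Cs$.
\end{theorem}
\begin{proof}
Let $f(q)=I(X;Y)-I(X;Z)$ for $\Pr(X=1)=q$. This function is continuous and concave on $[0,1]$, analytic inside, and zero at the endpoints. If $f\equiv0$, there is nothing to prove. Otherwise $f$ is strictly concave. With $q_u=p(1|u)$ and $\bar q=p_X(1)$, direct calculation gives
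\begin{gather*}
R=f(\bar q)-\sum_up_U(u)f(q_u),\qquad
s(u,1)-s(u,0)=f'(\bar q)-f'(q_u),\\
\bar s(u)=f(\bar q)+f'(\bar q)(q_u-\bar q)-f(q_u).
\end{gather*}
Thus $f(\bar q)\ge R_t\ge R_0>0$, and $\bar q$ stays in a compact subinterval of $(0,1)$.

Each step adds $f'(\bar q)-f'(q_u)$ to the log-odds of $q_u$, so it preserves the order of the rows. Let $u_-$ and $u_+$ be rows with the smallest and largest $q_u$. Then $q_{u_-}$ decreases to a limit $a$. If $a>0$, its log-odds increments tend to zero, so $\bar q\to a$. It follows that $\sum_up_U(u)|q_u-a|=\bar q-a\to0$. This forces $R_t\to0$, a contradiction. Hence $q_{u_-}\to0$, and symmetrically $q_{u_+}\to1$.

Let $q^*$ maximize $f$, and let $R_\infty=\lim R_t$. By \eqref{eq:monotone} and \eqref{eq:row-growth}, the increment of $q^*\log p_U(u_+)+(1-q^*)\log p_U(u_-)$ is at least
\[
f(\bar q)+f'(\bar q)(q^*-\bar q)-R_\infty-o(1)\ge\Cs-R_\infty-o(1)
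\qquad(t\to\infty).
\]
That weighted sum of logarithms is never positive. Therefore $R_\infty=\Cs$.
\end{proof}

\begin{example}[An open set of bad starts with three inputs]
Let Eve's output be constant. For small $\zeta>0$, let Bob's output laws for the inputs $0,1,2$ be
\[
W_0=\Bigl(\frac{1-\zeta^2}{2},\frac{(1-\zeta)^2}{2},\zeta\Bigr),\quad
W_1=\Bigl(\frac{(1-\zeta)^2}{2},\frac{1-\zeta^2}{2},\zeta\Bigr),\quad
W_2=\Bigl(\frac\zeta2,\frac\zeta2,1-\zeta\Bigr).
\]
Then $\Cs\ge\log2-h(\zeta)$. The inputs $0,1$ alone have capacity $R^*=(1-\zeta)(\log2-h((1+\zeta)/2))=O(\zeta^2)$, attained only by equal weights.

Fix $|\cU|\ge2$. For $\omega>0$, consider the nonempty open set of positive laws with $R>R^*-\omega$ and $\max\{p(0|u),p(1|u)\}>1-\omega$ for every $u$. On this set $p_X(2)<\omega$ and $I(X;Y)>R^*-\omega$. Thus $p_X\to(1/2,1/2,0)$ uniformly as $\omega\to0$. At this input law, a row concentrated on $0$ has scores
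\[
R^*,\qquad R^*-D(W_1\|W_0),\qquad\tfrac\zeta2\log(1-\zeta^2).
\]
The first is strictly largest, and rows concentrated on $1$ behave symmetrically. The scores are continuous in $(p_{X|u},p_X)$. For small $\omega$, the dominant letter of every row therefore gains conditional probability. By \eqref{eq:monotone}, the set is invariant, and on it $R\le I(X;Y)\le2R^*$. As $\zeta\to0$, this is a vanishing fraction of capacity.
\end{example}

\subsection{Initial laws near the diagonal}
Arimoto's telescoping argument~\cite{Arimoto} tolerates a small amount of off-diagonal mass.

\begin{proposition}[A value bound with full support]
Consider a less-noisy channel with $N\ge2$ inputs, and let $\cU=\cX$ and $T\ge1$. Obtain $p^{(0)}$ by mixing the uniform diagonal law with weight $0<\omega\le N^{-T-6}$ of any positive law. Then
\[
\Cs-R_T\le\log(4N)/T.
\]
\end{proposition}
\begin{proof}
Put
\[
\phi_t(x)=D(W_Y(\cdot|x)\|p_Y^{(t)})-D(W_Z(\cdot|x)\|p_Z^{(t)}),\qquad
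\Phi_t(x)=\prod_{i<t}\frac{e^{\phi_i(x)}}{\cN_i}.
\]
The difference $\phi_t(x)-s_t(u,x)$ is given by the formula for $\phi_t(x)$ with the output laws conditioned on $u$. By less noisiness and data processing, it lies in $[0,-\log p^{(t)}(x|u)]$. Hence
\[
p^{(t)}(u,x)\le p^{(0)}(u,x)\Phi_t(x),\qquad
1\ge p^{(t)}(x,x)\ge\frac{\Phi_t(x)}{2N}\prod_{i<t}p^{(i)}(x|x).
\]
Also $\cN_i\le N$ by \eqref{eq:monotone}, so $p_U^{(t)}(u)\ge N^{-t-1}/2$ by \eqref{eq:row-growth}.

As long as $\prod_{i<t}p^{(i)}(x|x)\ge1/2$ for all $x$, we have $\Phi_t\le4N$ and therefore $1-p^{(t)}(u|u)\le8\omega N^{t+2}$. These bounds sum to at most $1/2$ over $t<T$. By induction, $\Phi_T\le4N$. For an optimal input law $p^*$, less noisiness gives $\sum_xp^*(x)\phi_i(x)\ge\Cs$. With \eqref{eq:monotone},
\[
T(\Cs-R_T)\le\sum_xp^*(x)\log\Phi_T(x)\le\log(4N).\qedhere
\]
\end{proof}

\section{Discussion}
On less-noisy channels, the global guarantee of~\cite{SH} extends to the joint iteration for binary inputs and for starts sufficiently near the uniform diagonal law. Under random initialization, Theorem~\ref{thm:main} excludes any constant-factor guarantee with an auxiliary alphabet of size $\exp(\operatorname{poly}(N))$, even with unlimited time. It also excludes such a guarantee in polynomially many iterations with any alphabet. Classical channels are classical--quantum channels with commuting outputs, so these bounds apply to the unrestricted quantum iteration of~\cite{SH} as well.

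By a union bound, $\exp(N^c/2)$ restarts still fail with high probability. For $|\cU|=N$, a singly exponential number of restarts does suffice. The laws $(1-1/N)p^*+p'/N$, with $p^*$ optimal and $p'$ arbitrary, fill a fraction $N^{1-N^2}$ of the simplex. On a less-noisy channel, conditioning on the mixture component shows that each has rate at least $(1-1/N)\Cs-2h(1/N)$, and \eqref{eq:monotone} preserves this rate. The restart bound is therefore optimal up to the power of $N$ in the exponent.

We have not proved a matching upper bound on the auxiliary alphabet. It remains open whether doubly exponentially many random rows always suffice for the joint iteration on less-noisy channels. It would also be interesting to know whether Theorem~\ref{thm:main} holds when all transition probabilities are at least inverse polynomial in $N$.

\begin{thebibliography}{99}
\bibitem{SH} F.~Salek and M.~Hayashi, Relative-entropy geometry and convergence in nonconvex wiretap optimization, arXiv:2610.18785 (2026).
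\bibitem{Wyner} A.~D. Wyner, The wire-tap channel, \emph{Bell Syst. Tech. J.} 54 (1975), 1355--1387.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, Broadcast channels with confidential messages, \emph{IEEE Trans. Inf. Theory} 24 (1978), 339--348.
\bibitem{KM} J.~K\"orner and K.~Marton, Comparison of two noisy channels, in \emph{Topics in Information Theory}, North-Holland, 1977, 411--423.
\bibitem{vanDijk} M.~van Dijk, On a special class of broadcast channels with confidential messages, \emph{IEEE Trans. Inf. Theory} 43 (1997), 712--714.
\bibitem{Arimoto} S.~Arimoto, An algorithm for computing the capacity of arbitrary discrete memoryless channels, \emph{IEEE Trans. Inf. Theory} 18 (1972), 14--20.
\bibitem{Blahut} R.~E. Blahut, Computation of channel capacity and rate-distortion functions, \emph{IEEE Trans. Inf. Theory} 18 (1972), 460--473.
\bibitem{Yasui} K.~Yasui, T.~Suko, and T.~Matsushima, An algorithm for computing the secrecy capacity of broadcast channels with confidential messages, \emph{Proc. IEEE ISIT}, 2007.
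\bibitem{HSF} K.~He, J.~Saunderson, and H.~Fawzi, A Bregman proximal perspective on classical and quantum Blahut--Arimoto algorithms, arXiv:2306.04492.
\bibitem{Hayashi} M.~Hayashi, Iterative minimization algorithm on a mixture family, arXiv:2302.06905v3, Section~3.4.1.
\bibitem{Jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan, Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences, arXiv:1609.00978.
\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh, Gradient descent can take exponential time to escape saddle points, \emph{Advances in Neural Information Processing Systems} 30, 2017.
\bibitem{Li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen, Softmax policy gradient methods can take exponential time to converge, \emph{Math. Program.} 201 (2023).
\bibitem{Chizat} L.~Chizat, Sparse optimization on measures with over-parameterized gradient descent, arXiv:1907.10300.
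\bibitem{Wang} X.~Wang, Z.~Jiang, Z.~Li, M.~Liu, Y.~Wang, and J.~Yang, Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures, arXiv:2611.14428 (2026).
\end{thebibliography}
\end{document}
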